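# Semi-Supervised Learning: Short Proofs of the Theorems of Board and Pitt

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, pac-learning, labeled pairs, Boolean formulas, intermediate oracle.

**Abstract.** In the ss-learning model of Board and Pitt (1989), several disjoint concepts must be learned from random pairs of points labeled only *same* or *different*. Their main theorem states that a pac-learnable family is ss-learnable whenever its "same concept" relations are predictable. A short proof of the full theorem is given, with no argument that the sample meets the significant concepts and no conditioning on the sample. The basic case of monomials is also proved from first principles, with neither an intermediate oracle nor a supervised learning algorithm.

## 1. Introduction

In Valiant's (1984) model, each random example comes with its classification. Board and Pitt (1989) considered a weaker teacher. There are $r$ unknown disjoint concepts, and the learner is told, for random pairs of points, only whether the two points lie in the same concept. Their main theorem (their Theorem 4.2) says that this suffices, provided that single concepts are pac-learnable and that the labels of pairs are predictable. They prove it in detail for monomials (their Theorem 3.1) and then carry the analysis over to the general case.

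Their algorithm learns an *intermediate oracle* for sameness, uses it to sort a new sample into classes, and learns one formula per class. A concept that the sample misses receives no formula, and much of the analysis deals with this possibility. The concepts are divided into significant and insignificant ones, the sample is made large enough to meet all the significant ones, and the uncovered region is estimated separately. Four conditions for a good run are then bounded in turn. We know of no later simplification of this proof.

We show that all of this can be avoided by *learning the missed concepts too*. The correct labeling of the sample for a missed concept is known: every point is negative. The guarantee of a pac-learning algorithm makes no exception for such samples. Thus the algorithm can reproduce exactly the output of $r$ supervised runs, and the theorem follows from a union bound. The intermediate oracle, and the estimate that it makes no mistake on a new sample, remain those of Board and Pitt.

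For monomials we dispense with the oracle as well. Any $r$ disjoint monomials can be shortened to at most $r-1$ literals each without changing the label of any pair. Exhaustive search among short monomials therefore succeeds.

This second proof has several antecedents. The analysis of exhaustive search is that of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987). Black, Mazumdar, Saha, and So (2026) use, in a query model, the fact that disjoint boxes can be told apart by one separating hyperplane per pair. Error on pairs has been related to error on points by Board and Pitt (1989, Theorem 7.2), by Meilă (2012), and, for two classes, by Bao, Shimada, Xu, Sato, and Sugiyama (2022). None of these results is assumed here.

Section 2 gives the definitions and one elementary lemma. Section 3 treats monomials, and Section 4, which is independent of Section 3, proves the main theorem. Section 5 deduces the results for $k$CNF, $k$DNF, and $k$-decision lists. Section 6 concludes.

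## 2. Notation and definitions

Let $F=\bigcup_n F_n$, where $F_n$ is a set of Boolean formulas over $n$ variables. A formula also stands for its set of satisfying assignments, and $\oplus$ denotes symmetric difference. Throughout, $0<\epsilon,\delta<1$.

**Definition 2.1.** $F$ is *pac-learnable* if some algorithm does the following for every $n$, every $f\in F_n$, and every distribution $D$ on $\{0,1\}^n$. It receives $\epsilon$, $\delta$, and $p(n,1/\epsilon,1/\delta)$ independent examples $(x,f(x))$ with $x$ drawn from $D$, where $p$ is a fixed polynomial. It runs in time polynomial in $n,1/\epsilon,1/\delta$. With probability at least $1-\delta$, it outputs $g\in F_n$ with $D(f\oplus g)\le\epsilon$.

$F$ is *predictable* if the same holds with $g$ allowed to be any polynomial time program. We call $\epsilon$ and $\delta$ the accuracy and confidence parameters.

A *monomial* is a conjunction of literals; the empty monomial is always true. A $k$DNF formula is a disjunction of monomials of at most $k$ literals, and a $k$CNF formula is a conjunction of clauses of at most $k$ literals. A *$k$-decision list* is a sequence of rules $(t,b)$, where $t$ is a monomial of at most $k$ literals and $b$ is a bit. Its value at $x$ is the bit of the first rule whose monomial $x$ satisfies, or $0$ if there is none. The following known results are used only in Section 5.

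**Theorem 2.2** (Valiant, 1984, 1985; Rivest, 1987). Monomials are pac-learnable. For each fixed $k$, so are $k$CNF formulas, $k$DNF formulas, and $k$-decision lists.

In semi-supervised learning there is a collection $\mathcal F=\{f_1,\dots,f_r\}\subseteq F_n$ of pairwise disjoint *targets*. We write $U=\bigcup_i f_i$, and the distribution $D$ satisfies $D(U)=1$. The oracle LABELED-PAIRS draws $x$ and $y$ independently from $D$. It returns them with the label *same* if they lie in the same target, and *different* otherwise.

**Definition 2.3** (Board & Pitt, 1989). A finite collection $\mathcal G$ is *$\epsilon$-close* to $\mathcal F$ if there are a subset $\mathcal G'\subseteq\mathcal G$ and an injection $I:\mathcal G'\to\mathcal F$ such that $D(E1\cup E2\cup E3)\le\epsilon$, where

- $E1$ is the set of points in no member of $\mathcal G'$;
- $E2=\bigcup_{g\in\mathcal G'}(g\oplus I(g))$;
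- $E3$ is the set of points in two or more members of $\mathcal G$.

$F$ is *ss-learnable* if for each $r$ some algorithm does the following for all $n$ and all $\mathcal F,D$ as above. Given $\epsilon$, $\delta$, and access to LABELED-PAIRS, it runs in time polynomial in $n,1/\epsilon,1/\delta$. With probability at least $1-\delta$, it outputs a collection $\mathcal G\subseteq F_n$ that is $\epsilon$-close to $\mathcal F$.

Say that $\mathcal G$ is *correct on* $(x,y)\in U\times U$ if each of $x,y$ lies in exactly one member of $\mathcal G$, and these two members are equal if and only if $x,y$ lie in the same target. This can be checked from the pair and its label.

**Lemma 2.4.** If $S\subseteq U$, $D(S)\ge1-\epsilon$, and $\mathcal G$ is correct on every pair in $S\times S$, then $\mathcal G$ is $\epsilon$-close to $\mathcal F$.

*Proof.* For $x\in S$, let $f_x\in\mathcal F$ and $g_x\in\mathcal G$ be the unique members containing $x$. Since $g_x=g_y$ iff $f_x=f_y$, the rule $I(g_x)=f_x$ defines an injection on $\mathcal G'=\{g_x:x\in S\}$. No point of $S$ is in $E1$ or $E3$. None is in $E2$, because for $x,y\in S$,

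$$x\in g_y\iff g_x=g_y\iff f_x=f_y\iff x\in I(g_y).\qquad\square$$

## 3. ss-Learning monomials by exhaustive search

**Theorem 3.1.** The family of monomials is ss-learnable.

The idea is that the learner needs only the literals that keep the targets apart. Call a nonempty set of at most $r$ monomials, each of at most $r-1$ literals, a *candidate*. Every candidate can be written by filling $r(r-1)$ slots with literals or blanks, so there are at most $N=(2n+1)^{r(r-1)}$ candidates.

**Lemma 3.2.** If the targets are monomials, some candidate is correct on every pair in $U\times U$.

*Proof.* Discard any unsatisfiable targets. Any two of the remaining targets are disjoint, so some literal of one appears negated in the other. For each two targets, mark one such pair of literals. Then delete all unmarked literals. The shortened monomials have at most $r-1$ literals each, contain the original ones, and are still pairwise disjoint. Thus each point of $U$ lies in the shortened form of its own target and in no other. □

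**Lemma 3.3.** Let $\gamma=\epsilon/(r(r+1))$. A candidate $\mathcal G$ that is not $\epsilon$-close to $\mathcal F$ is incorrect on a random pair with probability at least $\gamma^2$.

*Proof.* For each $x\in U$, record its target and the unique member of $\mathcal G$ containing it, writing $*$ for the latter if there is none or more than one. Points with the same record form a *cell*. There are at most $r(r+1)$ cells, so the union $S$ of the cells of probability at least $\gamma$ has $D(S)\ge1-\epsilon$. By Lemma 2.4, $\mathcal G$ is incorrect on some $(x,y)\in S\times S$. Correctness depends only on the two records. Hence $\mathcal G$ is incorrect on the whole product of the cells of $x$ and $y$, which has probability at least $\gamma^2$. □

**Search Algorithm**

1. Draw $m=\lceil\gamma^{-2}\ln(N/\delta)\rceil$ labeled pairs.
2. Output the first candidate that is correct on all of them.

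*Proof of Theorem 3.1.* By Lemma 3.2, some candidate passes the test. By Lemma 3.3, the probability that any candidate that is not $\epsilon$-close passes is at most $N(1-\gamma^2)^m\le\delta$. At most $Nm$ checks are made, so the time is polynomial for fixed $r$. □

The number of pairs is only logarithmic in $n$. The exponent of $n$ in the running time is quadratic in $r$, whereas that of Board and Pitt is linear. The general algorithm below recovers a linear exponent.

## 4. The sufficient condition for ss-learning

**Definition 4.1** (Board & Pitt, 1989). $\bigvee_r FF$ is the family of all formulas

$$\bigvee_{i=1}^r\bigl(f_i(x)\wedge f_i(y)\bigr),\qquad n\ge 1,\quad f_1,\dots,f_r\in F_n,$$

over the $2n$ variables $(x,y)$.

When $f_1,\dots,f_r$ are the targets, call this formula $s$. Reading *same* as $1$ and *different* as $0$, LABELED-PAIRS supplies labeled examples of $s$ under the product distribution $D^2$.

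**Theorem 4.2.** Let $F$ be pac-learnable, and let $\bigvee_r FF$ be predictable for each $r$. Then $F$ is ss-learnable.

Fix $r$; predictability will be used only for this $r$. Let $A$ be a pac-learning algorithm for $F$, run with accuracy parameter $\epsilon/r$ and confidence parameter $\delta/(3r)$, and let $m\ge1$ be its sample size. Write $A(z,v;\rho)$ for its output on points $z=(z_1,\dots,z_m)$ with labels $v\in\{0,1\}^m$ and random bits $\rho$.¹

**Row Algorithm**

1. Run the prediction algorithm for $\bigvee_r FF$ on labeled pairs, with accuracy parameter $\delta/(3m^2)$ and confidence parameter $\delta/3$. Call its output $h$.
2. Let $z_1,\dots,z_m$ be the first points of $m$ new pairs. Form the $m\times m$ matrix $M$ with $M_{jj}=1$ and $M_{jk}=h(z_j,z_k)$ for $j\ne k$.
3. Let $R$ be the set of distinct rows of $M$. If $|R|<r$, add the zero vector to $R$.
4. Choose $\rho$ at random, and output $\{A(z,v;\rho):v\in R\}$.

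*Proof of Theorem 4.2.* After step 1 there are fewer than $m^2$ evaluations of $h$ and at most $m+1$ runs of $A$, so the time is polynomial. For $1\le i\le r$, define

$$v_i=(f_i(z_1),\dots,f_i(z_m)),\qquad g_i=A(z,v_i;\rho).$$

These are the true labels and the results of supervised learning. They do not depend on $h$. By the union bound, it suffices to prove two claims.

*Claim 1. With probability at least $1-\delta/3$, the collection $\{g_1,\dots,g_r\}$ is $\epsilon$-close to $\mathcal F$.*

Each $(z,v_i)$ consists of $m$ independent labeled examples of $f_i$. So with probability at least $1-\delta/3$ we have $D(f_i\oplus g_i)\le\epsilon/r$ for all $i$. In that case $S=U-\bigcup_i(f_i\oplus g_i)$ has $D(S)\ge1-\epsilon$. A point of $S$ lies in $g_i$ exactly when it lies in $f_i$, so Lemma 2.4 applies.

*Claim 2. With probability at least $1-2\delta/3$, the algorithm outputs $\{g_1,\dots,g_r\}$.*

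The probability that $D^2(h\oplus s)>\delta/(3m^2)$ is at most $\delta/3$. For $j\ne k$, the pair $(z_j,z_k)$ has distribution $D^2$ and is independent of $h$. Hence $M_{jk}=s(z_j,z_k)$ for all $j,k$, except with probability at most

$$\frac\delta3+m^2\cdot\frac{\delta}{3m^2}=\frac{2\delta}{3}.$$

When this holds, row $j$ of $M$ is $v_i$, where $f_i$ is the target containing $z_j$. The rows are therefore exactly the nonzero vectors among $v_1,\dots,v_r$. These vectors have disjoint supports, so there are fewer than $r$ distinct rows precisely when some $v_i$ is zero. Thus step 3 yields $R=\{v_1,\dots,v_r\}$, and step 4 outputs $\{g_1,\dots,g_r\}$. □

The proof uses no property of the domain $\{0,1\}^n$, so it also gives the version for unparameterized domains (Board & Pitt, 1989, Corollary 6.3). Moreover, if the prediction algorithm and its output run in time polynomial in $r$, then so does the Row Algorithm.

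## 5. ss-Learning other families of formulas

The hypothesis of Theorem 4.2 can be verified for all four families of Theorem 2.2 at once. We combine the product of decision lists used by Board and Pitt (1989, Corollary 5.3) with Rivest's (1987) observation that decision lists subsume the other three families.

**Corollary 5.1.** For each fixed $k\ge1$, the families of monomials, $k$CNF formulas, $k$DNF formulas, and $k$-decision lists are ss-learnable.

*Proof.* Let $F$ be one of these families. Every member of $F$ is equivalent to a $k$-decision list whose last monomial is empty. For a $k$DNF formula, list its monomials with bit $1$ and end with bit $0$. For a $k$CNF formula, list the negations of its clauses with bit $0$ and end with bit $1$. A monomial is a 1CNF formula.

A member of $\bigvee_r FF$ is thus a Boolean function $\phi$ of $2r$ such lists. For each choice of one rule from each list, form a new rule by conjoining the chosen monomials and applying $\phi$ to the chosen bits. Order the new rules lexicographically by the positions chosen. On any input, the first new rule satisfied is the one built from the first satisfied rule of each list. The result is therefore an equivalent $2rk$-decision list.

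By Theorem 2.2, $\bigvee_r FF$ is predictable and $F$ is pac-learnable, so Theorem 4.2 applies. □

## 6. Conclusion

The sameness matrix of a sample, together with the number of concepts, determines all $r$ supervised learning problems on that sample, including those for concepts that the sample misses. This observation and a union bound prove the main theorem of Board and Pitt. For monomials, disjointness alone reduces the problem to a search of polynomial size.

Two of their questions are not settled by these arguments: whether every pac-learnable family is ss-learnable, and whether monomials can be ss-learned in time polynomial in $r$. For the second, the Search Algorithm already uses a number of pairs polynomial in $r$, so only the cost of the search stands in the way.

## Note

1. On labels that fit no member of $F_n$, the behavior of $A$ is unspecified. We stop every run at the time bound of $A$ and discard any run that has produced no formula. This does not affect runs on true labels.
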